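# Sharp Low-Noise Risk Bounds for Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In smooth convex minimization, a small optimal risk improves the learning rate from $1/\sqrt n$ to $1/n$, and to $1/n^2$ under strong convexity. Recent work uses the same low-noise condition to seek fast rates for minimax problems. In this paper, we determine the optimal dimension-free excess primal risk under this condition, over all algorithms and up to absolute constants. For smooth non-negative convex-concave losses, the rate is $O(1/n)$ when the optimal value is zero, but it is $\Theta(1/\sqrt n)$ when the optimal value is at most $v$, for **every** $v>0$. With fixed curvature, the rate is $\Theta(\min\{v,1/\sqrt n\})$ for strongly-convex-concave losses and $\Theta(\min\{v,1/n\})$ for strongly-convex-strongly-concave losses. We also study models with a fixed number of parameters and losses that are affine in the dual variable. There, over a wide range of $v$, the optimal rate is $\Theta\big(1/(\sqrt n\log(1/v))\big)$, so low noise gains exactly a logarithmic factor.

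## 1 Introduction

Robust optimization, adversarial learning and reinforcement learning train a model $x$ against an adversary $y$. The quality of the model is its primal risk $\Phi(x)$, the expected loss against the best adversary. A basic statistical question is how fast the excess primal risk $\Phi(\hat x)-\Phi(x^*)$ decreases with the sample size $n$.

Without an adversary, the answer depends strongly on the optimal risk. If it is at most $v$, smooth non-negative convex losses can be learned at the dimension-free rate $O(1/n+\sqrt{v/n})$ [Srebro et al., 2010]. Under strong convexity, the rate becomes $O(v/n+1/n^2)$ for large $n$ [Zhang et al., 2017]. Such bounds are called optimistic rates.

Zhu et al. [2024] pursued optimistic rates for minimax problems. They bounded the excess primal risk by the gradient variances at the optimum, and stated an $O(1/n^2)$ rate for non-negative losses with $\Phi(x^*)=O(1/n)$. Their analysis requires strong concavity in $y$. Together with the low-noise condition, this confines the adversary to a set of diameter $O(1/\sqrt n)$ (Remark 1). It therefore leaves open whether a small optimal value helps against an adversary that is not so confined.

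In this paper, we show that it does not. In the convex-concave case, the promise $\Phi(x^*)\le 2^{-n}$ leaves the dimension-free rate exactly where it is with no promise at all.

We make the following contributions.

- We determine the optimal excess primal risk as a function of $n$, $v$ and the two curvature parameters (Theorem 1). The result covers the convex-concave (C-C), strongly-convex-concave (SC-C) and strongly-convex-strongly-concave (SC-SC) settings. The lower bound applies to every algorithm.
- We show that the C-C rate is $O(1/n)$ when $v=0$ (Theorem 2). Hence the optimal rate is discontinuous at zero noise.
- For a fixed primal dimension and losses affine in $y$, we prove matching bounds of order $1/(\sqrt n\log(1/v))$ (Theorems 3 and 4). The hard problem is weighted least squares with one parameter. Its dual dimension is quasi-polynomial when $v$ is polynomially small.
- We apply these results to two standard algorithms. Stochastic gradient descent ascent (SGDA) with a one-sample initialization is optimal. The $O(1/n^2)$ rate for the empirical saddle point (ESP) cannot hold with a dimension-independent constant.

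Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 treats the two algorithms, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work

**Minimax optimization.** Nemirovski et al. [2009] proved the dimension-free $O(1/\sqrt n)$ rate for stochastic C-C problems. Yan et al. [2020] obtained a $1/n$ rate for the duality gap in the SC-SC setting. The upper bounds in Theorem 1 use these known techniques. The new part of that theorem is its lower bound.

**Generalization in minimax problems.** Stability bounds were developed by Zhang et al. [2021], Lei et al. [2021], Li and Liu [2022], and more recently Zeng et al. [2026]. Ozdaglar et al. [2022] and Bassily et al. [2023] studied the difficulty of controlling the population best response. Zhang et al. [2022] and Zhu et al. [2024] used uniform convergence of primal gradients. We know of no earlier low-noise lower bound for minimax problems beyond those inherited from minimization, which have order $1/n+\sqrt{v/n}$ [Srebro et al., 2010].

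**High-dimensional lower bounds.** Empirical risk minimizers can fail in high-dimensional convex problems [Shalev-Shwartz et al., 2010; Feldman, 2016; Burla and Livni, 2026]. Other algorithms succeed on those problems, whereas our bounds hold for all algorithms.

**Borrowed techniques.** The recursion in Lemma 2 is the clause-by-clause decision tree familiar from Håstad [1986]. Its use to bound influences parallels Boppana [1997]. The signed measure in Lemma 4 is the device of Méla [1982] from harmonic analysis. Theorem 4 uses a boosting argument in the spirit of Impagliazzo [1995] and the scenario argument of Calafiore and Campi [2005].

## 3 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^{d'}$ be compact convex subsets of the Euclidean unit balls. Given a loss $f$ and a distribution $\mathbb P$ on a sample space $\mathcal Z$, put
$$F(x,y)=\mathbb E_{z\sim\mathbb P}f(x,y;z),\qquad \Phi(x)=\max_{y\in\mathcal Y}F(x,y).$$
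Let $x^*$ minimize $\Phi$ over $\mathcal X$. An algorithm receives $S=(z_1,\dots,z_n)\sim\mathbb P^n$ and returns $\hat x\in\mathcal X$. It may be randomized, its computation is unrestricted, and it knows everything except $\mathbb P$. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1 (Smooth convex-concave problem).** For every $z$, the following hold on $\mathcal X\times\mathcal Y$.

- The gradient $\nabla f$ has norm at most $1$ and is $1$-Lipschitz.
- The loss is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, where $0\le\mu_y\le\mu_x\le1$.

**Assumption 2 (Low noise).** For every $y\in\mathcal Y$ and every $z$, the function $f(\cdot,y;z)$ is non-negative and $1$-smooth on all of $\mathbb R^d$. Moreover, $\Phi(x^*)\le v$.

**Remark 1.** When $\mathcal Y$ is a single point, Assumption 2 is the usual condition for optimistic rates. In general, $F(x^*,\cdot)$ is $\mu_y$-strongly concave with values in $[0,v]$. Its value at the midpoint of $y$ and $y'$ is at least $\mu_y\|y-y'\|^2/8$. Hence
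$$\operatorname{diam}(\mathcal Y)^2\le 8v/\mu_y. \tag{1}$$

**Definition 1 (Optimal dimension-free rate).** Let
$$\mathcal R_n(v,\mu_x,\mu_y)=\sup_{\mathcal X,\mathcal Y,\mathcal Z,f}\ \inf_{\text{algorithms}}\ \sup_{\mathbb P}\ \mathbb E\big[\Phi(\hat x)-\Phi(x^*)\big].$$
The suprema range over all finite-dimensional problems that satisfy Assumptions 1 and 2.

## 4 Optimal Risk Bounds under Low Noise

**Theorem 1.** *For all $n\ge1$, $v>0$ and $0\le\mu_y\le\mu_x\le1/800$,*
$$\mathcal R_n(v,\mu_x,\mu_y)\asymp\min\left\{\frac1{\sqrt n},\ \frac v{\mu_x},\ \sqrt{\frac v{\mu_yn}},\ \frac1{\mu_yn}\right\}. \tag{2}$$
*The implied constants are absolute, and terms with a zero denominator are omitted. The lower bound holds with probability at least $1/2$. When $\mu_y=0$, it is attained by a loss that is linear in $y$.*

**Remark 2.** We read (2) in the three standard settings, treating nonzero curvatures as constants.

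- In the C-C setting the rate is $1/\sqrt n$, however small $v$ is. So there is no dimension-free bound of the form $o(n^{-1/2})+\omega(n,v)$ in which $\omega(n,v)\to0$ as $v\to0$.
- In the SC-C setting the rate is $\min\{v,1/\sqrt n\}$. One observation already gives $O(v)$, and $1/v^2$ observations give nothing better.
- In the SC-SC setting the rate is $\min\{v,1/n\}$. At $v=1/n$ this is $1/n$, whereas minimization reaches $1/n^2$.

The condition $v>0$ cannot be removed.

**Theorem 2.** *Under Assumptions 1 and 2, there is an algorithm with*
$$\mathbb E\,\Phi(\hat x)\le 2(d'+1)\,\Phi(x^*)+\frac8n .$$
*In particular, $\mathcal R_n(0,0,0)\le8/n$.*

**Remark 3.** If $\Phi(x^*)=0$, then almost every observation has zero loss at $x^*$ against all adversaries simultaneously. If $\Phi(x^*)$ is only small, each adversary may have its own rare set of bad observations, and these sets can cover the sample space.

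Our hard problem exploits this. The unknown object is an $n$-uniform hypergraph, and each observation shows it with one random vertex deleted. Any $n$ observations leave some edge hidden, so the truth has an indistinguishable rival. Yet each rival is consistent with only a tiny fraction of the possible observations. The main task is to turn consistency into a non-negative loss whose dual gradient has norm $O(\sqrt n)$, however many vertices there are.

The problem behind Theorem 1 has dimension doubly exponential in $n$. The next result needs only one primal parameter and a much smaller dual dimension.

**Theorem 3.** *Let $1\le k\le n$ and $0<v\le1/2$. There is a problem with $d=1$, $d'\le n^2(Ck/v)^{k+3}$, a finite sample space and a loss affine in $y$, with the following property. For every algorithm, there is a distribution such that Assumptions 1 and 2 hold with $\mu_x=\mu_y=0$ and, with probability at least $7/16$,*
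$$\Phi(\hat x)-\Phi(x^*)\ge\frac{c}{n^{1/2+1/(2k)}\log(1/v)} .$$
*For $k=\lceil\log_2(n+1)\rceil$, the right-hand side has order $1/(\sqrt n\log(1/v))$.*

The logarithm in Theorem 3 is the true dependence on $v$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, $\mathcal Z$ is finite and $f$ is affine in $y$. Let $n\ge2$ and $e^{-n^{1/4}}\le v\le n^{-Cd}$, where $C$ is a sufficiently large absolute constant. There is an algorithm such that, with probability at least $9/10$,*
$$\Phi(\hat x)-\Phi(x^*)\le\frac{C_d}{\sqrt n\log(1/v)},$$
*where $C_d$ depends only on $d$.*

**Remark 4.** Take $v=1/n$ and a constant $k$ in Theorem 3. Then a dual dimension polynomial in $n$ suffices to rule out any given rate $n^{-1/2-\alpha}$ with $\alpha>0$. When the dual dimension is unrestricted, even a one-parameter model cannot be learned at rate $1/n$ unless $v\le e^{-\Omega(\sqrt n)}$. The algorithm in Theorem 4 is not claimed to be efficient.

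## 5 Application

### 5.1 Empirical Saddle Point

ESP returns the saddle point of $\frac1n\sum_if(x,y;z_i)$. The bounds of Zhu et al. [2024] assume $n\gtrsim d$, so we give a separate elementary example in that range.

**Theorem 5.** *Let $2\le d\le n$. There is a non-negative SC-SC problem with $d'=d$ and $\Phi(x^*)=2/n$, whose curvature, smoothness and Lipschitz parameters are absolute constants, such that ESP satisfies*
$$\Phi(\hat x)-\Phi(x^*)\ge\frac d{40n^2}$$
*with probability at least $1/4$.*

**Remark 5.** When $d$ is a small multiple of $n$, the sample-size condition of Zhu et al. [2024, Theorem 5] holds, but the excess risk is $\Omega(1/n)$. The example does not contradict their bounds in terms of gradient variances. It concerns the next step, where the self-bounding inequality is applied to $\nabla_yf$. That inequality needs non-negativity on the whole space, which is impossible for a strongly concave function. In the example, $\mathbb E\|\nabla_yf\|^2=1$ at the saddle point although $\Phi(x^*)=2/n$.

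### 5.2 Stochastic Gradient Descent Ascent

One-pass projected SGDA uses a fresh observation at each of its $T$ steps:
$$x_{t+1}=\Pi_{\mathcal X}\big(x_t-\eta_t\nabla_xf(x_t,y_t;z_t)\big),\qquad y_{t+1}=\Pi_{\mathcal Y}\big(y_t+\eta_t\nabla_yf(x_t,y_t;z_t)\big).$$
It returns the weighted average $\bar x=\sum_t\alpha_tx_t/\sum_t\alpha_t$.

**Theorem 6.** *Suppose that Assumptions 1 and 2 hold.*

1. *Let the initial point be independent of $z_1,\dots,z_T$, with $\mathbb E\|x_1-x^*\|^2+\operatorname{diam}(\mathcal Y)^2\le\rho^2$. For $\eta_t=\rho/(4\sqrt T)$ and $\alpha_t=1$, the expected excess primal risk is at most $8\rho/\sqrt T$.*
2. *Let $\mu_y>0$. For $\eta_t=4/(\mu_y(t+1))$ and $\alpha_t=t$, it is at most $128/(\mu_yT)$.*
3. *Let $\mu_x>0$. Fix $y_0\in\mathcal Y$, and let $x_0$ minimize $f(\cdot,y_0;z)$ over $\mathcal X$ for one observation $z$. Then $\mathbb E\|x_0-x^*\|^2\le2v/\mu_x$ and $\mathbb E\,\Phi(x_0)-\Phi(x^*)\le3v/\mu_x$.*

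**Remark 6.** The first two parts follow the analysis of Nemirovski et al. [2009], with the weights of Lacoste-Julien et al. [2012]. Together with (1), the three parts attain every term of (2).

Table 1 compares the rates.

| Setting | Without an adversary | Minimax problem (this work) |
|---|---|---|
| C-C, $v=0$ | $O(1/n)$ | $O(1/n)$ |
| C-C, $v>0$ | $O(1/n+\sqrt{v/n})$ | $\Theta(1/\sqrt n)$ |
| C-C, fixed $d$, affine in $y$ | $O(1/n+\sqrt{v/n})$ | $\Theta\big(1/(\sqrt n\log(1/v))\big)$ |
| SC-C | $O(v/n+1/n^2)$ | $\Theta(\min\{v,1/\sqrt n\})$ |
| SC-SC | $O(v/n+1/n^2)$ | $\Theta(\min\{v,1/n\})$ |

*Table 1: Excess risk when the optimal value is at most $v$, with nonzero curvatures treated as constants. The middle column is from Srebro et al. [2010] and Zhang et al. [2017]. The third row holds with constant probability under the conditions of Theorem 4.*

## 6 Conclusion

We have determined the dimension-free effect of a small optimal value in smooth convex-concave learning. Without curvature, it has no effect unless the value is exactly zero. For a fixed primal dimension and an affine adversary, its effect is logarithmic. Optimistic rates for minimax problems therefore need a further restriction, such as a bound on the dual dimension or on the dual gradient variance. The exact dependence on a moderate dual dimension, between Theorems 2 and 3, remains open.

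---

# Appendix

## A Additional definitions and lemmata

**Lemma 1 (Standard facts).**

(a) *Self-bounding [Srebro et al., 2010]. If $h\ge0$ is $1$-smooth on $\mathbb R^d$, then $\|\nabla h\|^2\le2h$. Consequently, $h(x)\le2h(x')+\|x-x'\|^2$.*

(b) *Minkowski–Radon [Schneider, 2014]. If $y_0$ is the centroid of a compact convex set $\mathcal Y\subset\mathbb R^{d'}$, then $y_0-(y-y_0)/d'\in\mathcal Y$ for all $y\in\mathcal Y$.*

(c) *Margulis–Russo [O'Donnell, 2014]. Let $U\subseteq[N]$ contain each element independently with probability $t$. If $p(t)$ is the probability of an increasing event $E$, then $p'(t)=\sum_i\Pr(U\cup\{i\}\in E,\ U\setminus\{i\}\notin E)$.*

(d) *Polynomial inequalities [Borwein and Erdélyi, 1995]. Let $q$ have degree at most $L$, where $L\ge1$. Then $|q'(0)|\le L\max_{[-1,1]}|q|$ and $\max_{[0,1]}|q'|\le2L^2\max_{[0,1]}|q|$. The absolute values of its coefficients sum to at most $C^L\max_{[0,1]}|q|$.*

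(e) *Dimension reduction [Johnson and Lindenstrauss, 1984]. For any $M\ge2$ vectors and $\gamma\in(0,1)$, some linear map into dimension $O(\gamma^{-2}\log M)$ changes each inner product $\langle u,w\rangle$ among them by at most $\gamma\|u\|\|w\|$.*

## B Some basic lemmata on hypergraphs

Fix integers $N\ge k\ge1$. An *edge* is a $k$-element subset of $[N]$, and a *hypergraph* is a set of edges. We write $a+a'$ for the symmetric difference. For $U\subseteq[N]$, let $a^U$ be $a$ with all edges that meet $U$ removed, and abbreviate $a^{\{i\}}$ to $a^i$. A *view* is a pair $z=(i,h)$ with $h=h^i$. The distribution $\mathbb P_a$ draws $i$ uniformly from $[N]$ and returns the view $(i,a^i)$.

Let $\nu_t$ be the law of a set $U\subseteq[N]$ that contains each vertex independently with probability $t$. Define the polynomial
$$p_a(t)=\nu_t\{U:a^U=\emptyset\}.$$
It is the probability that $U$ meets every edge of $a$. Note that $p_\emptyset=1$, and that $p_a(0)=0$ for $a\ne\emptyset$.

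**Lemma 2.** *For every hypergraph $a$ and every complex $t$ with $|t|\le1/(2k)$, we have $|p_a(t)|\le1$. Hence the coefficient of $t^l$ in $p_a$ is at most $(2k)^l$ in absolute value, and $p_a'(1/(4k))\le4k$.*

*Proof.* We prove the first claim for all families $a$ of sets of size at most $k$, by induction on the number of sets. If the family is empty, then $p_a=1$. If it contains the empty set, then $p_a=0$.

Otherwise, take a member $\{i_1,\dots,i_r\}$ and split according to the first $i_s$ that lies in $U$. This gives the polynomial identity
$$p_a(t)=\sum_{s=1}^rt(1-t)^{s-1}p_{a_s}(t).$$
Here $a_s$ is obtained by discarding the members that contain $i_s$ and deleting $i_1,\dots,i_{s-1}$ from the others. It has fewer members than $a$. By induction,
$$|p_a(t)|\le(1+|t|)^k-1\le e^{1/2}-1<1.$$
The other two claims are Cauchy's estimates, on the disc of radius $1/(2k)$ about $0$ and the disc of radius $1/(4k)$ about $1/(4k)$. ∎

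For $t\in(0,1)$, let $H_t$ be the Euclidean space of real functions on the pairs $(U,b)$, where $U\subseteq[N]$ and $b$ is a hypergraph with $b=b^U$. Its inner product is
$$\langle x,y\rangle=\sum_U\nu_t(U)\sum_bx(U,b)\,y(U,b).$$
For a hypergraph $a$ and a view $z=(i,h)$, define
$$u_a(U,b)=\mathbf 1\{b=a^U\},\qquad\chi_z(U,b)=\mathbf 1\{b^i=h^U\},\qquad\phi_z(U,b)=\frac{\mathbf 1\{i\in U\}}t\,\chi_z(U,b).$$
The vector $\chi_z$ has a very large norm. The next lemma shows that the short vector $\phi_z$ acts in the same way on every $u_a$.

**Lemma 3.** *We have $\|u_a\|=1$, $\|\phi_z\|=t^{-1/2}$ and $\langle u_a,u_{a'}\rangle=p_{a+a'}(t)$. Moreover, for $z=(i,h)$,*
$$\langle u_a,\phi_z\rangle=\langle u_a,\chi_z\rangle=p_{a^i+h}(t).$$

*Proof.* By definition, $\langle u_a,u_{a'}\rangle=\nu_t\{a^U=a'^U\}=p_{a+a'}(t)$, which equals $1$ when $a=a'$. If $i\in U$, exactly one $b$ has $\chi_z(U,b)=1$, namely $b=h^U$. Thus $\|\phi_z\|^2=t^{-2}\cdot t$.

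Finally, $\langle u_a,\chi_z\rangle$ is the probability of the event $(a^i+h)^U=\emptyset$. No edge of $a^i+h$ contains $i$, so this event is independent of $\{i\in U\}$. The factor $\mathbf 1\{i\in U\}/t$ therefore leaves the expectation unchanged. ∎

A signed combination of several values of $t$ gives an almost exact test of consistency.

**Lemma 4.** *Let $0<\delta\le1/10$. In dimension at most $CkN^k/\delta^3$, there are vectors with $\|\bar u_a\|\le2$ and $\|\bar\phi_z\|\le C\sqrt k\log(1/\delta)$ such that, for all hypergraphs $a$ and views $z=(i,h)$,*
$$\big|\langle\bar u_a,\bar\phi_z\rangle-\mathbf 1\{a^i=h\}\big|\le\delta.$$

*Proof.* Choose $L=O(\log(1/\delta))$ with $(2L+1)2^{-L}\le\delta/2$. Give the odd polynomials of degree at most $2L+1$ the maximum norm on $[0,1]$. By Lemma 1(d), the functional $q\mapsto q'(0)$ has norm at most $2L+1$. The dual unit ball is the convex hull of the signed point evaluations. So there are finitely many $s\in(0,1]$ and real weights $\sigma_s$ with
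$$\Sigma:=\sum_s|\sigma_s|\le2L+1,\qquad\sum_s\sigma_ss=1,\qquad\sum_s\sigma_ss^{2l+1}=0\quad(1\le l\le L).$$

Put $t_s=s^2/(4k)$. In $\bigoplus_sH_{t_s}$, define
$$\tilde u_a=\bigoplus_s\sqrt{|\sigma_s|/\Sigma}\;u_a,\qquad\tilde\phi_z=\bigoplus_s\operatorname{sign}(\sigma_s)\,s\sqrt{|\sigma_s|\Sigma}\;\phi_z.$$
Lemma 3 gives $\|\tilde u_a\|=1$, $\|\tilde\phi_z\|=2\sqrt k\,\Sigma$ and
$$\langle\tilde u_a,\tilde\phi_z\rangle=\sum_s\sigma_s\,s\;p_{a^i+h}\big(s^2/(4k)\big).$$
If $a^i=h$, this sum equals $1$. Otherwise the polynomial has no constant term, and its terms of degrees $1,\dots,L$ cancel. By Lemma 2, the remainder is at most $\Sigma\sum_{l>L}2^{-l}\le\delta/2$ in absolute value.

There are at most $(N+1)2^{N^k}$ vectors. Apply Lemma 1(e) with $\gamma=\delta/(4\sqrt k\,\Sigma)$ to finish the proof. ∎

## C Proofs in Section 4

### Proof of Theorem 1

**Upper bound.** Theorem 6(1) with $\rho^2=8$ gives the first term of (2). Parts (3) and (2) of that theorem give the second and fourth terms.

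For the third term, compute $x_0$ from one observation and run SGDA from $x_0$ on the remaining ones. By (1) and $\mu_y\le\mu_x$, we may take $\rho^2=10v/\mu_y$. If $n=1$, return $x_0$ and use the fact that $\Phi$ is $1$-Lipschitz.

**Lower bound, step 1: an unscaled loss.** Use Appendix B with
$$k=n,\qquad t=\frac1{4n},\qquad N=\left\lceil\frac{400n}{\min\{v,1\}}\right\rceil.$$
Let $\mathcal X_0$ be the unit ball of $H_t$, and let $\mathcal Y_0$ be the convex hull of all the $u_a$. Set
$$\ell(s)=\begin{cases}1-2s,&s\le0,\\(1-s)^2,&0\le s\le1,\\0,&s\ge1.\end{cases}$$
This function is non-negative, non-increasing, convex, $2$-Lipschitz and $2$-smooth. With $\ell$ and products applied pointwise, define
$$g(x,y;z)=\big\langle y,\ \phi_z-\chi_z\,(1-\ell(x))\big\rangle.$$
The function $g$ is linear in $y$. By Lemma 3,
$$g(x,y;z)=\langle y,\chi_z\,\ell(x)\rangle\qquad\text{for }y\in\mathcal Y_0. \tag{3}$$

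Every $y\in\mathcal Y_0$ has entries in $[0,1]$. Thus $g(\cdot,y;z)$ is non-negative, convex and $2$-smooth on all of $H_t$. The gradients are
$$\nabla_xg=y\,\chi_z\,\ell'(x),\qquad\nabla_yg=\phi_z-\chi_z(1-\ell(x)).$$
Since $|1-\ell(s)|\le2|s|$, on $\mathcal X_0\times\mathcal Y_0$ we have
$$\|\nabla_xg\|\le2,\qquad\|\nabla_yg\|\le2\sqrt n+2\le4\sqrt n.$$
Moreover, $\nabla_xg$ is $2$-Lipschitz in each variable, while $\nabla_yg$ is $2$-Lipschitz in $x$ and independent of $y$. Hence $\nabla g$ is $4$-Lipschitz.

Let $\Gamma_a$ denote the primal risk of $g$ under $\mathbb P_a$.

**Step 2: the optimal value is small.** Take $x=u_a$ and $y=u_{a'}$, and put $b=a+a'$. Since $\ell(0)=1$ and $\ell(1)=0$, equation (3) gives
$$g\big(u_a,u_{a'};(i,a^i)\big)=\nu_t\big\{b^{U\cup\{i\}}=\emptyset,\ b^U\ne\emptyset\big\}.$$
By Lemma 1(c) and Lemma 2, the sum of these probabilities over $i$ is at most $p_b'(t)\le4n$. Linearity in $y$ now yields
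$$\Gamma_a(u_a)\le4n/N. \tag{4}$$

**Step 3: every algorithm has a large risk.** Under $\mathbb P_a$, take $y=u_a$ in (3). Jensen's inequality gives
$$\Gamma_a(x)\ge\mathbb E_{U\sim\nu_t}\,\ell\big(x(U,a^U)\big)\ge\ell(\langle x,u_a\rangle).$$
Suppose that $a'$ differs from $a$ in exactly one edge. Then $\langle u_a,u_{a'}\rangle\le nt=1/4$, so $\|u_a+u_{a'}\|/2<4/5$. Therefore
$$\max\{\Gamma_a(x),\Gamma_{a'}(x)\}\ge\ell(4/5)=1/25\qquad\text{for every }x\in\mathcal X_0. \tag{5}$$

Draw $a$ uniformly at random. Condition on the deleted vertices $i_1,\dots,i_n$ and on the algorithm's randomness, and fix an edge $e\supseteq\{i_1,\dots,i_n\}$. The hypergraphs $a$ and $a+\{e\}$ are equally likely and produce the same sample. By (5), the output satisfies $\Gamma_a(\hat x)\ge1/25$ with probability at least $1/2$. The same then holds for some fixed $a$.

**Step 4: scaling.** Let $\varepsilon$ be $1/3200$ times the minimum in (2). Put
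$$r=\sqrt{8\varepsilon},\qquad D=\max\{r,\,8\varepsilon\sqrt n\}\le1.$$
On $\mathcal X=r\mathcal X_0$ and $\mathcal Y=D\mathcal Y_0$, use the loss
$$f(x,y;z)=\varepsilon\,g(x/r,y/D;z)+\frac{\mu_x}2\|x\|^2+\frac{\mu_y}2\big(D^2-\|y\|^2\big).$$
It is non-negative for all $x$ and all $y\in\mathcal Y$, and it has the required curvatures. Its smoothness is at most $4\varepsilon/r^2+\mu_x<1$. Also $\|\nabla_xf\|\le1/4+\mu_x$ and $\|\nabla_yf\|\le1/2+\mu_y$, so $\|\nabla f\|\le1$.

Evaluate $\Phi$ at $ru_a$. Using (4) and $D^2\le8\varepsilon+64n\varepsilon^2$, we get
$$\Phi(x^*)\le\frac{4n\varepsilon}N+8\mu_x\varepsilon+32\mu_yn\varepsilon^2.$$
By the choices of $N$ and $\varepsilon$, and because $\mu_x\le1/800$, each of these three terms is at most $\min\{v/3,\varepsilon/100\}$. So Assumption 2 holds, and $\Phi(x^*)\le3\varepsilon/100$.

Finally, $\Phi(x)\ge\varepsilon\,\Gamma_a(x/r)$. By step 3, for some $a$ the excess primal risk is at least $\varepsilon/25-3\varepsilon/100=\varepsilon/100$ with probability at least $1/2$. ∎

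### Proof of Theorem 2

Let $\psi(x;z)=\max_{y\in\mathcal Y}f(x,y;z)$. This function is convex on $\mathcal X$. The gradient $\nabla_xf$ at a maximizing $y$ is a subgradient of $\psi$, and its squared norm is at most $2\psi(x;z)$ by Lemma 1(a). Projected stochastic subgradient descent with step size $1/2$ therefore satisfies
$$\sum_{t=1}^n\big[\psi(x_t;z_t)-\psi(x^*;z_t)\big]\le4+\frac12\sum_{t=1}^n\psi(x_t;z_t).$$
Since $\Phi\le\mathbb E_z\psi(\cdot;z)$, the average iterate obeys
$$\mathbb E\,\Phi(\hat x)\le2\,\mathbb E\,\psi(x^*;z)+8/n.$$

By Lemma 1(b), for every $y\in\mathcal Y$ the centroid can be written as $y_0=(y+d'y')/(d'+1)$ with $y'\in\mathcal Y$. Concavity and non-negativity give $f(x^*,y;z)\le(d'+1)f(x^*,y_0;z)$. Thus $\mathbb E\,\psi(x^*;z)\le(d'+1)\Phi(x^*)$. ∎

### Proof of Theorem 3

Put
$$\delta=v/24,\qquad N=\lceil k/\delta\rceil,\qquad m=\big\lceil en(8n)^{1/k}/k\big\rceil,$$
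and take the vectors of Lemma 4. The *parity* of a hypergraph is its number of edges modulo $2$.

**The problem.** An observation is a pair $(j,z)$, where $j\in[m]$ and $z$ is a view. The dual variable has $2m$ blocks, indexed by $j\in[m]$ and $\theta\in\{0,1\}$. They range independently over
$$y_{j,\theta}\in(8m)^{-1/2}\operatorname{conv}\{\bar u_a:a\text{ has parity }\theta\}.$$
Then $\|y\|\le1$ and $d'\le2m\cdot CkN^k/\delta^3$, which is within the stated bound. On $\mathcal X=[0,1]$, define
$$f(x,y;j,z)=\varepsilon\sum_{\theta\in\{0,1\}}w_\theta\,(x-\theta)^2,\qquad w_\theta=\sqrt{8m}\,\langle y_{j,\theta},\bar\phi_z\rangle+\delta.$$
When $y_{j,\theta}=\bar u_a/\sqrt{8m}$ and $z=(i,h)$, Lemma 4 gives
$$\mathbf 1\{a^i=h\}\le w_\theta\le\mathbf 1\{a^i=h\}+2\delta. \tag{6}$$
So the weights lie in $[0,2]$ on $\mathcal Y$. They are $\Lambda$-Lipschitz in $y$, where $\Lambda=C\sqrt{mk}\log(1/\delta)\ge1$. With $\varepsilon=1/(20\Lambda)$, the loss has all the regularity required by Assumptions 1 and 2. Since $mk\le23n^{1+1/k}$,
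$$\varepsilon\ge\frac c{n^{1/2+1/(2k)}\log(1/v)}.$$

**The distributions.** Fix $\theta$ and hypergraphs $a_1,\dots,a_m$ of parity $\theta$. Draw $j$ uniformly, and then draw $z\sim\mathbb P_{a_j}$.

A hypergraph $a'$ of the opposite parity differs from $a_j$ in some edge. The equality $a'^i=a_j^i$ requires $i$ to lie in that edge. By (6),
$$\Phi(\theta)\le\varepsilon(k/N+2\delta)\le\min\{v,\varepsilon/16\}.$$
Choosing $y_{j,\theta}=\bar u_{a_j}/\sqrt{8m}$ for all $j$ shows that $\Phi(x)\ge\varepsilon(x-\theta)^2$. Thus the excess primal risk is at least $\varepsilon/8$ whenever $|\hat x-\theta|\ge1/2$.

**The parity is hidden.** Draw $\theta$ uniformly, and then draw the $a_j$ independently and uniformly with parity $\theta$. The probability that some index $j$ occurs more than $k$ times in the sample is at most
$$\binom n{k+1}m^{-k}\le n\Big(\frac{en}{km}\Big)^k\le\frac18.$$
Otherwise, choose for each $j$ an edge $e_j$ that contains all vertices deleted in the observations with index $j$. Replace $\theta$ by $1-\theta$ and each $a_j$ by $a_j+\{e_j\}$. This preserves both the prior and the sample. Hence $|\hat x-\theta|\ge1/2$ with probability at least $7/16$, and the same holds for some fixed distribution. ∎

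### Proof of Theorem 4

We first show that a sample can produce a short list of adversaries that exposes a bad model. The losses of the listed adversaries may be exponentially small, but they will still be much larger than $v$.

**Lemma 5.** *There is an absolute constant $K\ge2$ with the following property. Let $\mathcal Z$ be finite, let $\mathcal U$ be a compact convex subset of a Euclidean unit ball, and let $\phi$ map $\mathcal Z$ into that ball. Assume that $\langle u,\phi(z)\rangle\ge0$ on $\mathcal U\times\mathcal Z$. For integers $m,L\ge1$, put*
$$\varepsilon=1000\Big(\frac1{L\sqrt m}+\frac Lm\Big),\qquad\tau=\frac\varepsilon{12K^L}.$$
*There is a randomized rule that maps $S\in\mathcal Z^m$ to a list $\mathcal L(S)\subset\mathcal U$ of at most $8Lm^2$ points, such that every $P$ with $\max_{u\in\mathcal U}\langle u,\mathbb E_P\phi\rangle\ge\varepsilon$ satisfies*
$$P\big\{z:\langle u,\phi(z)\rangle>\tau\text{ for some }u\in\mathcal L(S)\big\}\ge2/m \tag{7}$$
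*with probability at least $3/4$ over the rule and $S\sim P^m$.*

*Proof.* A list enters (7) only through a subset of $\mathcal Z$, so there are finitely many inequivalent deterministic rules. By the minimax theorem, it suffices to succeed with probability $3/4$ when $P$ is drawn from a fixed, finitely supported prior on the admissible distributions.

Say that a pair $(P,S)$ *fails* if (7) is false. We start with empty lists. We show that, while the failure probability exceeds $1/4$, adding at most $L$ points to each list lowers it by at least $1/(8m^2)$. This proves the lemma.

**Restricting to failures.** Let $u_P$ maximize $\langle u,\mathbb E_P\phi\rangle$, and let $\phi_S$ be the sample mean of $\phi$. The variable $\langle u_P,\phi(z)\rangle$ lies in $[0,1]$, so its variance is at most its mean. Chebyshev's inequality gives
$$\Pr\big(\langle u_P,\phi_S\rangle<\varepsilon/2\big)\le4/(m\varepsilon)\le1/16.$$
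Remove these pairs from the failure event. Then remove every $P$ for which the remaining event has conditional probability below $1/16$. What is left has probability at least $1/8$. Let $Q$ be the law of $(P,S)$ conditioned on it.

Put $\psi_P=\mathbb E_Q[\phi_S\mid P]$. Then $\psi_P=\sum_z\omega_P(z)\phi(z)$ for a probability vector $\omega_P\le16P$. Moreover,
$$\langle u_P,\psi_P\rangle\ge\frac\varepsilon2,\qquad\mathbb E_Q\|\phi_S\|^2-\mathbb E_Q\|\psi_P\|^2\le\mathbb E_Q\|\phi_S-\mathbb E_P\phi\|^2\le\frac8m. \tag{8}$$

**A spectral estimate.** Let $A=\mathbb E_Q[\,\cdot\mid S]$ act on functions of $P$, coordinatewise for vector-valued functions. Its adjoint is $A^*=\mathbb E_Q[\,\cdot\mid P]$. The operator $M=A^*A$ has an orthonormal basis of eigenfunctions $\xi_j$, with eigenvalues $\lambda_j\in[0,1]$.

The functions $A\xi_j/\sqrt{\lambda_j}$ with $\lambda_j>0$ are orthonormal. Let $\zeta_j$ be the vector coefficients of $S\mapsto\phi_S$ along them, and put $\zeta_j=0$ when $\lambda_j=0$. Then $\psi=\sum_j\sqrt{\lambda_j}\,\zeta_j\xi_j$. Bessel's inequality and (8) give
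$$\sum_j(1-\lambda_j)\|\zeta_j\|^2\le8/m. \tag{9}$$

Define a polynomial $r$ of degree $L$ by
$$r(\sin^2\alpha)=\frac{\sin(2L\alpha)\cos\alpha}{2L\sin\alpha}.$$
It has $r(0)=1$. On $[0,1]$ it satisfies $|r|\le1$ and $\lambda r(\lambda)^2\le(1-\lambda)/(4L^2)$. By (9),
$$\|r(M)\psi\|_{L^2(Q)}\le\frac{\sqrt2}{L\sqrt m}\le\frac\varepsilon6. \tag{10}$$

Write $q(\lambda)=(1-r(\lambda))/\lambda=\sum_{l<L}q_l\lambda^l$. Lemma 1(d) gives $|q|\le2L^2$ on $[0,1]$, and hence $\lambda q(\lambda)^2\le4L^2$. It also gives $\sum_l|q_l|\le K^L$ for an absolute constant $K$.

**Extending the lists.** Let $u$ denote the function $P\mapsto u_P$. Add the points $(AM^lu)(S)$, for $0\le l<L$, to $\mathcal L(S)$. They lie in $\mathcal U$ by convexity. Their signed combination $w=Aq(M)u$ satisfies $\mathbb E_Q\|w(S)\|^2\le4L^2$. By (8) and (10),
$$\mathbb E_Q\langle w(S),\psi_P\rangle=\big\langle u,(I-r(M))\psi\big\rangle_{L^2(Q)}\ge\varepsilon/3. \tag{11}$$

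Consider a pair $(P,S)$ that still fails. Outside a set of $\omega_P$-mass at most $32/m$, every listed point has inner product in $[0,\tau]$ with $\phi(z)$. Therefore
$$\langle w(S),\psi_P\rangle\le K^L\tau+32\|w(S)\|/m.$$
Such pairs contribute at most $\varepsilon/12+64L/m\le\varepsilon/6$ to (11).

Let $\pi$ be the $Q$-probability of the pairs that no longer fail. By Cauchy–Schwarz, they contribute at most $2L\sqrt\pi$. Hence $\sqrt\pi\ge\varepsilon/(12L)\ge1/m$. The unconditional failure probability has dropped by at least $1/(8m^2)$. ∎

**Normalization.** We now prove Theorem 4. Subtract $\min_{\mathcal X\times\mathcal Y}f(\cdot,\cdot;z)$ from each loss. This preserves the excess risk and the bound $\Phi(x^*)\le v$, and it makes $0\le f\le3$ on $\mathcal X\times\mathcal Y$. Fix $y_0\in\mathcal Y$. Since $f$ is affine in $y$,
$$f(x,y;z)=8\langle\tilde y,\phi_x(z)\rangle,\qquad\tilde y=\frac{(1,\,y-y_0)}{\sqrt5},\qquad\phi_x(z)=\frac{\sqrt5}8\big(f(x,y_0;z),\nabla_yf(x,y_0;z)\big).$$
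Both vectors have norm at most $1$.

**The algorithm.** Split the sample into $B=40d$ blocks, each with two halves of size $m=\lfloor n/(2B)\rfloor$. Take $\varepsilon$ and $\tau$ from Lemma 5, with $L$ chosen below. If $\varepsilon>1$, every model has $\Phi\le9\varepsilon$, so assume $\varepsilon\le1$. Fix a $\tau$-net of $\mathcal X$ with at most $(3/\tau)^d$ points.

In block $b$, apply Lemma 5 to the first half once for each net point $x$, with $\phi=\phi_x$. Let $\mathcal L_b\subset\mathcal Y$ be the union of the resulting lists. Define the closed convex set
$$\mathcal C_b=\{x\in\mathcal X:f(x,y;z)\le7\tau\text{ for all }y\in\mathcal L_b\text{ and all }z\text{ in the second half}\}.$$
Return the point $\hat x$ of smallest norm in $\bigcap_b\mathcal C_b$. If the intersection is empty, return a fixed point of $\mathcal X$.

**The optimal model is retained.** The list $\mathcal L_b$ is independent of the second half of its block. Markov's inequality and $1/\tau\le K^Lm$ give
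$$\Pr(x^*\notin\mathcal C_b)\le m\cdot8Lm^2(3/\tau)^d\cdot\frac v{7\tau}\le(K^Ln)^{C'd}\,v$$
for an absolute constant $C'$. Take
$$L=\left\lfloor\frac{\log(1/v)}{4C'd\log K}\right\rfloor.$$
For a large enough $C$, the range of $v$ in the theorem ensures that $L\ge1$ and $m\ge2$. It also ensures that the probability above is at most $\sqrt v$, and that $(B+1)\sqrt v\le1/40$.

**A bad model is rejected.** Fix $x$ with $\Phi(x)\ge9\varepsilon$. Its nearest net point $x'$ has $\Phi(x')\ge8\varepsilon$. By Lemma 5, with probability at least $\frac34(1-e^{-2})>\frac12$, a block contains a listed $y$ and an observation $z$ in its second half with $f(x',y;z)>8\tau$. Then $f(x,y;z)>7\tau$, so $x\notin\mathcal C_b$. For an additional independent block, this gives
$$\Pr\big(\Phi(\hat x)\ge9\varepsilon\big)\le2\Pr(\hat x\notin\mathcal C_{B+1}). \tag{12}$$

**The output is rarely rejected.** Suppose that all $B+1$ sets contain $x^*$, and let $\rho$ be the smallest norm in their intersection. Apply Helly's theorem to these sets and the open ball $\{\|x\|<\rho\}$. It shows that at most $d$ of the sets already exclude this ball.

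Omitting any other set leaves the point of smallest norm unchanged. So at most $d$ sets fail to contain the point computed from the other $B$ sets. By exchangeability,
$$\Pr(\hat x\notin\mathcal C_{B+1})\le\frac d{B+1}+\frac1{40}\le\frac1{20}.$$
By (12), $\Phi(\hat x)<9\varepsilon$ with probability at least $9/10$. Finally, $\log(1/v)\le n^{1/4}$ gives $9\varepsilon\le C_d/(\sqrt n\log(1/v))$. ∎

## D Application

### D.1 Empirical saddle point

*Proof of Theorem 5.* Let $\mathcal X$ be the unit ball and $\mathcal Y=[-1/n,1/n]^d$. Let $z$ be uniform on the $2d$ signed coordinate vectors. Take
$$f(x,y;z)=\tfrac12\|x\|^2+\langle x,y\rangle-\tfrac12\|y\|^2+\langle z,y\rangle+\tfrac2n.$$
For every $x$ and every $y\in\mathcal Y$, we have $f\ge-\|y\|^2-1/n+2/n\ge0$. The population saddle point is $(0,0)$, with value $2/n$. Taking $y=0$ shows that $\Phi(x)-\Phi(0)\ge\|x\|^2/2$.

Let $\bar z$ be the sample mean. The empirical saddle point has $\hat x=-\hat y$, where $\hat y$ is the projection of $\bar z/2$ onto $\mathcal Y$. If coordinate $j$ is drawn an odd number of times, then $|\hat x_j|\ge1/(2n)$. This event has probability
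$$\tfrac12\big(1-(1-2/d)^n\big)\ge0.43.$$
So, with probability at least $1/4$, it occurs for at least $d/5$ coordinates. In that case $\|\hat x\|^2/2\ge d/(40n^2)$. ∎

### D.2 Stochastic gradient descent ascent

*Proof of Theorem 6.* Write $\mu=\mu_y$ and $w_t=(x_t,y_t)$. Let $g_t=(\nabla_xf,-\nabla_yf)(w_t;z_t)$, and let $G_t$ be its conditional mean given the past. Define
$$h_t(w)=\langle g_t,w-w_t\rangle+\frac\mu4\|w-w_t\|^2,\qquad\tilde h_t(w)=\langle G_t-g_t,w-w_t\rangle+\frac\mu4\|w-w_t\|^2.$$
Let $\mathcal W=\{x^*\}\times\mathcal Y$. For $w=(x^*,y)\in\mathcal W$, Assumption 1 gives
$$F(x_t,y)-\Phi(x^*)\le F(x_t,y)-F(x^*,y_t)\le-h_t(w)-\tilde h_t(w).$$

SGDA is projected online gradient descent on the functions $h_t$, and $h_t(w_t)=0$. For the analysis, let $\tilde w_t$ be projected online gradient descent on the functions $\tilde h_t$ over $\mathcal W$, with the same step sizes. Since $\tilde w_t$ depends only on the past, $\mathbb E\,\tilde h_t(\tilde w_t)\ge0$. By convexity, $\big(\sum_t\alpha_t\big)\,\mathbb E[\Phi(\bar x)-\Phi(x^*)]$ is therefore at most
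$$\mathbb E\max_{w\in\mathcal W}\sum_t\alpha_t\big[h_t(w_t)-h_t(w)\big]+\mathbb E\max_{w\in\mathcal W}\sum_t\alpha_t\big[\tilde h_t(\tilde w_t)-\tilde h_t(w)\big]. \tag{13}$$

All gradients involved have norm at most $4$. Non-expansiveness of the projection gives
$$h_t(w_t)-h_t(w)\le\Big(\frac1{2\eta_t}-\frac\mu4\Big)\|w_t-w\|^2-\frac{\|w_{t+1}-w\|^2}{2\eta_t}+8\eta_t,$$
and the same inequality holds for $\tilde h_t$ and $\tilde w_t$.

With the parameters of part (1), telescoping bounds each term of (13) by $4\rho\sqrt T$. With the parameters of part (2), the two weighted distance coefficients are $\mu t(t-1)/8$ and $\mu t(t+1)/8$. They telescope, and each term of (13) is at most $32T/\mu$. Dividing by $\sum_t\alpha_t$ proves both parts.

For part (3), strong convexity and non-negativity give
$$\frac{\mu_x}2\|x_0-x^*\|^2\le f(x^*,y_0;z).$$
The right-hand side has expectation at most $v$. By Lemma 1(a), $\Phi(x_0)\le2\Phi(x^*)+\|x_0-x^*\|^2$. Hence the expected excess primal risk is at most $v+2v/\mu_x\le3v/\mu_x$. ∎
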